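# Linear Tensor Rank Is the Threshold for Entanglement Assistance in Sequential Quantum Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential testing between two distinct finite-dimensional quantum states of full support. Every sample is measured by its own detector, and the detectors may share an entangled state prepared in advance. Without such a state, Li, Tan and Tomamichel showed that the best adaptive error exponents are the two measured relative entropies, characterized the non-adaptive trade-off, and used joint measurements to reach the quantum relative entropies. We determine the order of the tensor rank at which entanglement starts to help. For a sample budget $n$, every pair of exponents strictly below the two quantum relative entropies is achieved by one fixed measurement, with no communication between the detectors. The shared state has tensor rank $O(n)$ and is exponentially close to a product state. Conversely, shared states of tensor rank $o(n)$ give the same exponents as shared randomness, with or without adaptivity. Both results hold whether the number of samples is bounded in expectation or in probability. The converse rests on an inequality that limits cancellation in sums of few product vectors.

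## I. Introduction

In binary quantum hypothesis testing, one receives samples of a state that is either $\rho_0$ or $\rho_1$ and must decide which. With a fixed number of samples, the best exponent of one error probability is a quantum relative entropy [1, 2]. It drops to the measured relative entropy if the samples are measured one at a time, even adaptively [3]; see [4] for other restricted measurements.

Sequential tests [5, 6] let the number of samples depend on the data, so that both exponents can be large at once. Li, Tan and Tomamichel [7] found three nested regions of exponent pairs for such tests. Non-adaptive single-sample measurements achieve a convex region $\mathcal K$. Adaptive single-sample measurements achieve the rectangle $\mathcal Q_{\mathcal M}$ spanned by the two measured relative entropies. Adaptive joint measurements on long blocks achieve the rectangle $\mathcal Q$ spanned by the two quantum relative entropies. The second inclusion is strict for non-commuting states, and [7] gives numerical evidence that the first can be strict too. Later work treats channels [8] and composite hypotheses [9, 10].

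The single-sample converses of [7] assume that the detectors are not entangled with each other. Some assumption of this kind is needed. Given enough entanglement, separated parties can reproduce the statistics of any joint measurement by local measurements and classical post-processing [11–14]. Applied block by block, these protocols suggest that $\mathcal Q$ can be approached with a number of Bell pairs proportional to the sample budget $n$. Such a resource is far from every product state and has tensor rank exponential in $n$.

We ask how much entanglement the converses of [7] can tolerate. Our results, for distinct states of full support, are as follows.

1. Every pair in the interior of $\mathcal Q$ is achieved by a non-adaptive test that applies the same POVM to each sample and a local ancilla. The POVM and the ancilla dimension depend on the target pair but not on $n$. The ancillas are within distance $e^{-cn}$ of a product state and have tensor rank at most $Cn$. Exponentially weak entanglement thus replaces both adaptivity and joint measurements. See Theorems 3 and 4.

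2. If the tensor rank is $o(n)$, entanglement gives no advantage over shared randomness, whatever the ancilla dimensions. The adaptive region remains $\mathcal Q_{\mathcal M}$. The non-adaptive region remains $\mathcal K$ under the probabilistic constraint with tolerance at most $1/2$. See Theorem 5.

3. For non-commuting states and any $s>0$, rank $\lceil sn\rceil$ already lets adaptive tests exceed both measured relative entropies under the probabilistic constraint. See Corollary 6.

Section II sets up the model. Section III states the results and discusses the earlier ideas that they use. Section IV proves the inequalities on tensor rank, and Section V proves the main results.

## II. Problem Setting

### A. Notation

Throughout, $\rho_0\ne\rho_1$ are states of full support on $\mathbb C^d$. Logarithms are natural, POVMs have finitely many outcomes, and $P_{\rho,m}(x)=\operatorname{Tr}[\rho\, m(x)]$. We write $[n]=\{1,\dots,n\}$ and $x^k=(x_1,\dots,x_k)$.

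The *tensor rank* of a vector in $\mathcal H_1\otimes\cdots\otimes\mathcal H_n$ is the least number of product vectors of which it is a linear combination. Its logarithm is the Schmidt measure of [15]. The condition number of an invertible operator $A$ is $\|A\|\,\|A^{-1}\|$.

### B. Assisted Sequential Tests

An *assisted test* consists of:

- finite-dimensional systems $B_1,B_2,\dots$, called *probes*, with states $\omega_N$ on $B_1\cdots B_N$ that are consistent under partial traces and do not depend on the hypothesis;
- for each $k$ and each history $x^{k-1}$, a POVM $M_k(\cdot|x^{k-1})$ on $\mathbb C^d\otimes B_k$;
- decision functions $d_k(x^k)\in\{0,1,*\}$.

At time $k$, the $k$-th sample and the $k$-th probe are measured with $M_k$ and discarded. The test stops at the first time $T$ with $d_T\neq *$ and accepts hypothesis $d_T$. It is *non-adaptive* if no $M_k$ depends on the history.

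The test has *rank at most $r$* if every $\omega_N$ is a mixture of unit vectors of tensor rank at most $r$. This holds, for example, if the first $n$ probes are in a vector of tensor rank at most $r$ and all later probes factor out. Probes of rank one are separable and amount to shared randomness.

### C. Constraints and Achievable Exponents

Let $\mathbb P_i$ and $\mathbb E_i$ refer to samples in the state $\rho_i$. For a sequence of tests, let $\alpha_n=\mathbb P_0(\text{accept }1)$ and $\beta_n=\mathbb P_1(\text{accept }0)$. As in [7], the *expectation constraint* and the *probabilistic constraint* with tolerance $\varepsilon\in(0,1)$ are
$$\limsup_{n\to\infty}\Big(\max_i\mathbb E_i[T_n]-n\Big)\le0\qquad\text{and}\qquad\limsup_{n\to\infty}\max_i\mathbb P_i(T_n>n)<\varepsilon .$$

**Definition 1.** Let $r=(r_n)$ be a sequence of positive integers. A pair $(R_0,R_1)\in\mathbb R_+^2$ is *achievable with rank $r$* under a constraint if there are tests of rank at most $r_n$ that meet the constraint, have $\alpha_n,\beta_n\to0$, and satisfy
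$$\liminf_{n\to\infty}\frac1n\log\frac1{\alpha_n}\ge R_0,\qquad\liminf_{n\to\infty}\frac1n\log\frac1{\beta_n}\ge R_1 .$$
The closures of the achievable sets under the two constraints are $\mathcal A^r_{\rm E}$ and $\mathcal A^r_{\rm P}(\varepsilon)$. For non-adaptive tests they are $\mathcal R^r_{\rm E}$ and $\mathcal R^r_{\rm P}(\varepsilon)$. The superscript $1$ means $r_n\equiv1$.

### D. Information Quantities

For $i\in\{0,1\}$ and a POVM $m$ on $\mathbb C^d$, put
$$D_i=\operatorname{Tr}[\rho_i(\log\rho_i-\log\rho_{1-i})],\qquad D_i(m)=D(P_{\rho_i,m}\|P_{\rho_{1-i},m}),\qquad D_i^{\mathcal M}=\sup_mD_i(m).$$
The three regions of the introduction are
$$\mathcal K=\overline{\operatorname{Conv}}\bigcup_m[0,D_1(m)]\times[0,D_0(m)],\qquad\mathcal Q_{\mathcal M}=[0,D_1^{\mathcal M}]\times[0,D_0^{\mathcal M}],\qquad\mathcal Q=[0,D_1]\times[0,D_0].$$
We use the following known results.

**Theorem 2.**

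(i) [16] *The supremum defining $D_i^{\mathcal M}$ is attained. Moreover $D_i^{\mathcal M}\le D_i$, with equality if and only if $\rho_0$ and $\rho_1$ commute.*

(ii) [2] *If $0\le E_N\le I$ and $\liminf_N\operatorname{Tr}[\rho_i^{\otimes N}E_N]>0$, then $\limsup_N-\frac1N\log\operatorname{Tr}[\rho_{1-i}^{\otimes N}E_N]\le D_i$.*

(iii) [7] *Without probes, and under either constraint, the adaptive region is $\mathcal Q_{\mathcal M}$ and the non-adaptive region is $\mathcal K$.*

The tests that prove achievability in (iii) choose their measurements deterministically, apart from one coin toss in the adaptive case. They are therefore assisted tests of rank one.

## III. Main Results

### A. Error Exponents with Linear and Superlinear Rank

**Theorem 3.** *Let $\rho_0\neq\rho_1$ have full support, and let $0<R_0<D_1$, $0<R_1<D_0$ and $0<\varepsilon<1$. There exist a finite-dimensional space $B$, a unit vector $\varphi\in B$, a POVM $M$ on $\mathbb C^d\otimes B$, and constants $C,c>0$ with the following property.*

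*For all large $n$ there is a unit vector $\Psi_n\in B^{\otimes n}$ with*
$$\operatorname{rank}\Psi_n\le Cn,\qquad\|\Psi_n-\varphi^{\otimes n}\|\le e^{-cn},$$
*and a test with probe state $\Psi_n\otimes\varphi\otimes\varphi\otimes\cdots$ and $M_k=M$ for all $k$, such that*
$$\alpha_n\le e^{-nR_0},\qquad\beta_n\le e^{-nR_1},\qquad\max_i\mathbb E_i[T_n]\le n,\qquad\max_i\mathbb P_i(T_n>n)\le\varepsilon/2 .$$

**Theorem 4.** *Let $\rho_0\neq\rho_1$ have full support. If $r_n/n\to\infty$, then for every $0<\varepsilon<1$,*
$$\mathcal R^r_{\rm E}=\mathcal R^r_{\rm P}(\varepsilon)=\mathcal A^r_{\rm E}=\mathcal A^r_{\rm P}(\varepsilon)=\mathcal Q .$$

### B. Error Exponent Regions with Sublinear Rank

**Theorem 5.** *Let $\rho_0\neq\rho_1$ have full support. If $r_n/n\to0$, then each of the four regions coincides with its rank-one version. Specifically, for every $0<\varepsilon<1$,*
$$\mathcal A^r_{\rm E}=\mathcal A^r_{\rm P}(\varepsilon)=\mathcal Q_{\mathcal M},\qquad\mathcal R^r_{\rm P}(\varepsilon)=\begin{cases}\mathcal K,&\varepsilon\le1/2,\\ \mathcal Q_{\mathcal M},&\varepsilon>1/2,\end{cases}\qquad\mathcal R^r_{\rm E}=\mathcal R^1_{\rm E}.$$

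The condition $r_n=o(n)$ cannot be relaxed to any linear bound.

**Corollary 6.** *Let $\rho_0,\rho_1$ be non-commuting states of full support, and let $r_n=\lceil sn\rceil$ with $s>0$. For every $0<\varepsilon<1$, the region $\mathcal A^r_{\rm P}(\varepsilon)$ contains a pair with $R_0>D_1^{\mathcal M}$ and $R_1>D_0^{\mathcal M}$.*

### C. Discussion of the Main Results

*Why tensor rank.* By the Fannes inequality, the entanglement entropy of $\Psi_n$ across every bipartition is exponentially small. A converse that assumes only $o(n)$, or even $o(1)$, ebits of entanglement entropy is therefore false for non-commuting states. Theorem 5 identifies a condition under which the converse survives.

*Closeness to a product state.* The distance $e^{-cn}$ cannot be made superexponentially small for target pairs outside $\mathcal Q_{\mathcal M}$. Suppose all probe marginals are within trace distance $e^{-\eta n}$ of those of a product state, where $\eta>\max_iD_i^{\mathcal M}$. Substituting the product state changes each probability by at most $e^{-\eta n}$. Under the probabilistic constraint, Theorem 5 then gives $\min\{R_{1-i},\eta\}\le D_i^{\mathcal M}$, so $(R_0,R_1)\in\mathcal Q_{\mathcal M}$.

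*The role of $\varepsilon=1/2$.* The non-adaptive tests of [7] randomize independently at each step. Separable probes also provide a common coin, and this alone accounts for the case $\varepsilon>1/2$ of Theorem 5.

*Earlier ideas.* Measuring a sum of local observables with correlated pointers goes back to Aharonov, Albert and Vaidman [17]. Our pointer coupling is the work measurement of Roncaglia, Cerisola and Paz [18], and Lemma 11(i) is a form of Jarzynski's identity [19]. Testing the logarithm of one state and then that of the other follows the proof of Stein's lemma in [20]. The construction adds two steps. It removes only an exponentially rare tail from product pointers. It then selects exactly between two such resources without feed-forward, in a manner reminiscent of the quantum eraser [21].

In the converse, Lemma 7 combines the substitution method for tensor rank (see [22]) with the mistake-bound argument of online learning [23]. Lemma 9 is in the spirit of Turán's lower bounds for exponential sums [24]. Exact linear dependencies among few product vectors are constrained by the results of [25], whereas we need a quantitative bound on approximate cancellation.

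*What remains open.* We do not determine the region when $r_n/n$ has a finite positive limit. We also give no closed form for the shared-randomness region $\mathcal R^1_{\rm E}$, which lies between $\mathcal K$ and $\mathcal Q_{\mathcal M}$. Theorem 3 assumes exact preparation of the probes.

## IV. Preliminaries

We use the Azuma–Hoeffding inequality [26] in the following form. If $Z_1,\dots,Z_N$ are adapted to a filtration $(\mathcal F_k)$ and $|Z_k|\le h$, then for $s>0$,
$$\Pr\Big(\sum_k\big(Z_k-\mathbb E[Z_k|\mathcal F_{k-1}]\big)\ge s\Big)\le e^{-s^2/(2Nh^2)}.\tag{1}$$

We also fix a binary POVM whose outcome we call a *vote*. Let
$$X=\rho_0-\rho_1-\tfrac12\operatorname{Tr}[\rho_0^2-\rho_1^2]\,I,\qquad F_0=\tfrac12\big(I+X/\|X\|\big),\qquad F_1=I-F_0.$$
Since $\operatorname{Tr}[\rho_0X]=-\operatorname{Tr}[\rho_1X]=\frac12\operatorname{Tr}(\rho_0-\rho_1)^2>0$, we have $\operatorname{Tr}[\rho_iF_i]>1/2$ for both $i$. By (1), there is an integer $C_1$ such that the majority of $C_1n$ votes errs with probability at most $e^{-n(D_0+D_1)}$.

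In the rest of this section, $1\le r\le n$, and
$$u=\sum_{j=1}^rc_j\,a_{1,j}\otimes\cdots\otimes a_{n,j}\tag{2}$$
with unit vectors $a_{k,j}$ in finite-dimensional spaces $\mathcal H_k$. We write $p_{k,j}=|a_{k,j}\rangle\langle a_{k,j}|$. No bound on the coefficients $c_j$ is assumed, so the terms may cancel to any precision.

**Lemma 7.** *There are mutually orthogonal product projectors $\Pi_S$, indexed by the sets $S\subseteq[n]$ with $|S|<r$, such that $u=\sum_S\Pi_Su$. At each site $k\notin S$, the factor of $\Pi_S$ is $p_{k,j}$ for some $j$. The number of these projectors is at most $(en/r)^r$.*

*Proof.* Consider the following adaptive projective measurement. Start with $j=1$ and visit the sites in order. At site $k$, measure $\{p_{k,j},I-p_{k,j}\}$. Call the second outcome a miss, and increase $j$ by one after each miss. Halt at the $r$-th miss or after site $n$.

The branches are orthogonal product projectors that sum to the identity. A branch with $r$ misses annihilates $u$, because its $j$-th miss annihilates the $j$-th term of (2). Every other branch is determined by its set $S$ of misses. Finally, $\sum_{l<r}\binom nl\le(en/r)^r$. ∎

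**Lemma 8.** *Let $A=\bigotimes_kA_k$, where each $A_k$ has condition number at most $\kappa$. Then*
$$\|Au\|\ge\Big(\frac{r}{e\kappa n}\Big)^{r}\,\|u\|\prod_k\min_j\|A_ka_{k,j}\| .$$

*Proof.* For $k\in S$ we have $\|A_k\|\le\kappa\max_j\|A_ka_{k,j}\|$. Hence $\|A\Pi_S\|\le\kappa^r\prod_k\max_j\|A_ka_{k,j}\|$, and Lemma 7 gives
$$\|Au\|\le(e\kappa n/r)^r\,\|u\|\prod_k\max_j\|A_ka_{k,j}\| .$$
Apply this bound to the operator $A^{-1}$ and the vector $Au$, whose local unit vectors are $A_ka_{k,j}/\|A_ka_{k,j}\|$. ∎

The next lemma replaces the site-by-site minimum by one product vector, which works for all $A$ at once.

**Lemma 9.** *If $u\ne0$ has tensor rank at most $r\le n$, there is a unit product vector $a$ with the following property. For every $\kappa\geq1$ and every $A=\bigotimes_kA_k$ whose factors have condition number at most $\kappa$,*
$$\|Au\|\ge\exp\Big(-2r\log\frac{en}r-5\kappa r\Big)\,\|Aa\|\,\|u\| .$$

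*Proof.* Put $\eta=r/n$. Start with $u'=u$, with all sites unused and all terms of (2) live. As long as there are an unused site $k$ and a live term $j$ with
$$\|(I-p_{k,j})u'\|\ge\eta\|u'\|,$$
replace $u'$ by $(I-p_{k,j})u'$, mark $k$ as used, and mark $j$ as dead.

At every stage $u'=\Theta u$, where $\Theta$ is a product of projectors on the used sites that annihilates all dead terms. Since $u'\neq0$, some term stays live. The process thus ends after fewer than $r$ steps, and
$$\|u'\|\ge\eta^r\|u\|,\qquad\|Au'\|=\|A\Theta A^{-1}Au\|\le\kappa^r\|Au\| .\tag{3}$$

Choose a live term $j_0$, and put $a_k=a_{k,j_0}$ and $a=\bigotimes_ka_k$. This choice does not depend on $A$. For an unused site $k$ and a live term $j$, the stopping rule gives
$$2-2\eta^2<\frac{\langle u'|p_{k,j}+p_{k,j_0}|u'\rangle}{\|u'\|^2}\le\|p_{k,j}+p_{k,j_0}\|=1+|\langle a_{k,j}|a_k\rangle| .$$
So $a_{k,j}$ is within $2\eta$ of $a_k$ up to a phase, and $\|A_ka_k\|\le(1+2\kappa\eta)\|A_ka_{k,j}\|$. At a used site, $\|A_ka_k\|\le\kappa\|A_kb\|$ for every unit vector $b$.

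Apply Lemma 8 to $u'$, written as a combination of the nonzero images of the live terms under $\Theta$. This gives
$$\|Au'\|\ge\Big(\frac r{e\kappa n}\Big)^r\kappa^{-r}(1+2\kappa\eta)^{-n}\,\|Aa\|\,\|u'\| .$$
Combine this with (3), and use $(1+2\kappa\eta)^n\le e^{2\kappa r}$ and $\kappa^{3r}\le e^{3\kappa r}$. ∎

We next show that any product vector with a large enough overlap with $u$ can play the role of $a$.

**Lemma 10.** *For all $\kappa\ge1$ and $\gamma>0$ there is $c_1\in(0,1)$ such that the following holds. Let $u$ be a unit vector on $n$ sites of tensor rank at most $r\le c_1n$. Let $S\subseteq[n]$ with $|S|\le r$, let $b_k$ be unit vectors for $k\notin S$, and let $P=\bigotimes_{k\notin S}|b_k\rangle\langle b_k|\otimes I_S$. Let the singular values of each $A_k$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$, and put $A=\bigotimes_kA_k$. If $\|Pu\|\ge e^{-c_1n}$, then*
$$\|Au\|\ge e^{-\gamma n}\prod_{k\notin S}\|A_kb_k\| .$$

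*Proof.* Let $G=\bigotimes_kG_k$, where $G_k=\frac12(I+|b_k\rangle\langle b_k|)$ for $k\notin S$ and $G_k=I$ for $k\in S$. Since $PG=P$, we have $\|Gu\|\ge e^{-c_1n}$.

Let $a=\bigotimes_ka_k$ be the vector that Lemma 9 assigns to $Gu$, and put
$$\Delta=2r\log(en/r)+10\kappa r+c_1n.$$
The factors of $G^{-1}$ and of $AG^{-1}$ have condition number at most $2\kappa$. Therefore
$$1=\|u\|\ge e^{-\Delta}\|G^{-1}a\|,\qquad\|Au\|\ge e^{-\Delta}\|AG^{-1}a\| .\tag{4}$$

For $k\notin S$, choose the phase of $a_k$ so that $\langle b_k|a_k\rangle=\sqrt{1-s_k^2}$ with $s_k\in[0,1]$. Then $\|G_k^{-1}a_k\|^2=1+3s_k^2\ge e^{s_k^2}$. The first inequality in (4) yields $\sum_ks_k^2\le2\Delta$, and hence $\sum_ks_k\le\sqrt{2n\Delta}$.

Moreover $\|G_k^{-1}a_k-b_k\|\le3s_k$, so $\|A_kb_k\|\le(1+3\kappa s_k)\|A_kG_k^{-1}a_k\|$. The second inequality in (4) now gives
$$\|Au\|\ge\exp\big(-\Delta-3\kappa\sqrt{2n\Delta}-r\log\kappa\big)\prod_{k\notin S}\|A_kb_k\| .$$
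Since $\Delta/n\le2c_1\log(e/c_1)+(10\kappa+1)c_1$, the prefactor is at least $e^{-\gamma n}$ for small enough $c_1$. ∎

## V. Proofs of the Main Results

### A. Proof of Theorem 3

We first build the detector. We then construct two probe vectors, each suited to one of the two exponents, and finally merge them. Fix $\delta\in(0,1)$ such that
$$(1-\delta)(D_i-6\delta)>R_{1-i}\qquad(i=0,1).\tag{5}$$

**The detector.** Let $H_i=\lfloor-\delta^{-1}\log\rho_i\rfloor=\sum_aa\,Q_{i,a}$, where the floor acts on eigenvalues and the $Q_{i,a}$ are spectral projectors. Then $H_i$ commutes with $\rho_i$, and
$$\rho_ie^{\delta H_i}\le I,\qquad\operatorname{Tr}e^{-\delta H_i}\le e^\delta,\qquad\delta\operatorname{Tr}[\rho_i(H_{1-i}-H_i)]\ge D_i-\delta .\tag{6}$$

A *pointer* is a copy of $\ell^2(\mathbb Z)$, with position $Y|y\rangle=y|y\rangle$ and shift $U|y\rangle=|y+1\rangle$. Only finitely supported vectors will occur. On a sample and a pointer, define
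$$W_i=\sum_{a,b}Q_{i,a}Q_{1-i,b}\otimes U^{b-a}.$$
This unitary first adds $H_{1-i}$ to the pointer and then subtracts $H_i$. For an integer $L\geq1$, let $g=(2L+1)^{-1/2}\sum_{|y|\le L}|y\rangle$. Let $\Lambda_i$ be the channel that $W_i$ induces on the sample when the pointer starts in $g$.

**Lemma 11.**

(i) *As quadratic forms on finitely supported pointer vectors,*
$$\operatorname{Tr}_{\mathbb C^d}\big[(\rho_{1-i}\otimes I)\,W_i^\dagger(I\otimes e^{\delta Y})W_i\big]\le e^\delta e^{\delta Y}.$$

(ii) *As $L\to\infty$, uniformly over states $\tau$, we have $\Lambda_i(\tau)\to\tau$ and*
$$\operatorname{Tr}\big[(I\otimes Y)\,W_i(\tau\otimes|g\rangle\langle g|)W_i^\dagger\big]\to\operatorname{Tr}[\tau(H_{1-i}-H_i)] .$$

*Proof.* For any function $f$,
$$W_i^\dagger(I\otimes f(Y))W_i=\sum_{a,b,b'}Q_{1-i,b'}Q_{i,a}Q_{1-i,b}\otimes U^{a-b'}f(Y)U^{b-a}.\tag{7}$$
Since $\rho_{1-i}$ commutes with each $Q_{1-i,b}$, tracing against it leaves only the terms with $b=b'$. Also $U^{-h}e^{\delta Y}U^h=e^{\delta h}e^{\delta Y}$. The left side of (i) therefore equals $\operatorname{Tr}[\rho_{1-i}e^{\delta H_{1-i}}e^{-\delta H_i}]\,e^{\delta Y}$, and (6) proves (i).

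For $|h-h'|\le2L$,
$$\langle U^{h'}g|U^hg\rangle=1-\frac{|h-h'|}{2L+1},\qquad\langle U^{h'}g|Y|U^hg\rangle=\frac{h+h'}2\Big(1-\frac{|h-h'|}{2L+1}\Big).$$
The first formula and $\sum_{a,b}Q_{i,a}Q_{1-i,b}=I$ give $\Lambda_i(\tau)\to\tau$. By the second formula and (7), the mean position tends to
$$\sum_{a,b,b'}\Big(\frac{b+b'}2-a\Big)\operatorname{Tr}[\tau\,Q_{1-i,b'}Q_{i,a}Q_{1-i,b}]=\operatorname{Tr}[\tau(H_{1-i}-H_i)].$$
The sums range over finite sets that do not depend on $L$, so the convergence is uniform. ∎

A probe consists of two pointers, numbered $0$ and $1$, and a *switch* qubit. Each pointer starts in the span of $|-L\rangle,\dots,|L\rangle$, so $\dim B=2(2L+1)^2$. For $\theta\in(0,\pi/2)$, put
$$\varphi=g\otimes g\otimes|0\rangle,\qquad e_v=\cos\theta\,|0\rangle+(-1)^v\sin\theta\,|1\rangle\quad(v=0,1).$$
The POVM $M$ is defined by the following operations on one sample and its probe.

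1. Apply $W_0$ to the sample and pointer $0$, then $W_1$ to the sample and pointer $1$.
2. Read the two pointer positions $y^{(0)},y^{(1)}$.
3. Measure $\{F_0,F_1\}$ on the sample, obtaining a vote $v$.
4. Measure $\{|e_v\rangle\langle e_v|,\,I-|e_v\rangle\langle e_v|\}$ on the switch. The *ballot* is $v$ for the first outcome and void for the second.

The output consists of $y^{(0)}$, $y^{(1)}$ and the ballot, and it takes finitely many values. On input $\rho_i\otimes|\varphi\rangle\langle\varphi|$, the ballot equals $i$ with probability $\cos^2\theta\,\operatorname{Tr}[F_i\Lambda_1(\Lambda_0(\rho_i))]$. By Lemma 11(ii), we can fix $L$ large and $\theta$ small so that, on this input and for both $i$,
$$\Pr(\text{ballot}=i)>\tfrac12,\qquad\delta\,\mathbb E[y^{(i)}]\ge D_i-2\delta .\tag{8}$$
Since $\rho_0$ has full support, we may also require
$$\Lambda_0(\rho_0)\le e^\delta\rho_0.\tag{9}$$

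**One probe vector for each exponent.** Let $N=\lfloor(1-\delta)n\rfloor$. On $B^{\otimes N}$, let $Y^{(i)}_{\rm tot}$ be the sum of the position operators of the pointers numbered $i$. Define the subnormalized vectors
$$\Phi_i=\mathbf 1\{Y^{(i)}_{\rm tot}\le N\}\,\varphi^{\otimes N}.$$
For the corresponding $N$ detectors, define the events
$$\mathcal E_i=\Big\{\delta\sum_ky_k^{(i)}\ge N(D_i-3\delta)\Big\}.$$

**Lemma 12.** *The vector $\Phi_i$ has tensor rank at most $2LN+1$ and satisfies $\|\Phi_i-\varphi^{\otimes N}\|\le e^{-N/(4L^2)}$. On input $\rho_{1-i}^{\otimes N}\otimes|\Phi_i\rangle\langle\Phi_i|$, the event $\mathcal E_i$ has weight at most $e^{-N(D_i-6\delta)}$.*

*Proof.* The spectrum of $Y^{(i)}_{\rm tot}$ consists of $2LN+1$ consecutive integers. By the discrete Fourier transform, any function of $Y^{(i)}_{\rm tot}$ is a combination of $2LN+1$ operators $z^{Y^{(i)}_{\rm tot}}$ with $|z|=1$. These are product operators, which proves the rank bound.

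In the state $\varphi^{\otimes N}$, the positions are independent and uniform on $\{-L,\dots,L\}$. Hence (1) gives $\|\Phi_i-\varphi^{\otimes N}\|^2\le e^{-N/(2L^2)}$.

For the last claim, we bound the weighted mean of $\exp(\delta\sum_ky^{(i)}_k)$. If $i=0$, the samples enter $W_0$ in the state $\rho_1^{\otimes N}$, and the later operations do not touch the pointers numbered $0$. If $i=1$, the pointers numbered $0$ factor out of $\Phi_1$ as $g^{\otimes N}$. The samples then enter $W_1$ in the state $\Lambda_0(\rho_0)^{\otimes N}$, uncorrelated with the pointers numbered $1$.

By (9), in both cases the state of each sample entering $W_i$ is at most $e^\delta\rho_{1-i}$. Tensor powers preserve the order of positive operators, so Lemma 11(i) bounds the weighted mean by
$$e^{2\delta N}\langle\Phi_i|e^{\delta Y^{(i)}_{\rm tot}}|\Phi_i\rangle\le e^{3\delta N}.$$
Markov's inequality completes the proof. ∎

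**Selecting between the two vectors.** An adaptive experimenter could guess $i$ from a few samples and then use $\Phi_i$. We reproduce this choice without feed-forward. Let $K$ be an odd integer, to be fixed below independently of $n$. Define
$$f_v=\tfrac12\big(|0\rangle+(-1)^v\cot\theta\,|1\rangle\big),\qquad\chi_i=\sum_{\substack{v\in\{0,1\}^K\\ \operatorname{majority}(v)=i}}\ \bigotimes_{k=1}^K(g\otimes g\otimes f_{v_k}).$$
We have $f_0+f_1=|0\rangle$, $\langle e_v|f_{1-v}\rangle=0$ and $\|f_v\|=1/(2\sin\theta)$. In particular, $\chi_0+\chi_1=\varphi^{\otimes K}$. For $n$ large enough that $K+N\le n$, put
$$\widetilde\Psi=\chi_0\otimes\Phi_0+\chi_1\otimes\Phi_1,\qquad\Psi_n=\frac{\widetilde\Psi}{\|\widetilde\Psi\|}\otimes\varphi^{\otimes(n-K-N)} .$$
By Lemma 12,
$$\operatorname{rank}\widetilde\Psi\le2^K(2LN+1),\qquad\|\widetilde\Psi-\varphi^{\otimes(K+N)}\|\le(\sin\theta)^{-K}e^{-N/(4L^2)} .$$
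This gives the two stated properties of $\Psi_n$, and it shows that $\|\widetilde\Psi\|\to1$.

**The decision rule.** Let $\mathcal J_i$ be the event that more than half of the first $K$ ballots equal $i$. The events $\mathcal J_0$ and $\mathcal J_1$ are disjoint. Let $\mathcal E_i$ refer to the next $N$ detectors.

At time $K+N$, accept $i$ if $\mathcal J_i\cap\mathcal E_i$ has occurred. Otherwise take $C_0n$ further samples, and accept $0$ if more than half of their ballots equal $0$, and $1$ if not. These samples meet independent probes in the state $\varphi$. By (8) and (1), we can choose the integer $C_0$, independently of $K$, so that this last step errs with probability at most $e^{-n(D_0+D_1)}$.

**Error probabilities.** Let $J_i$ and $E_i$ be the POVM elements of $\mathcal J_i$ and $\mathcal E_i$, acting on samples and probes. Take an outcome in $\mathcal J_i$ and a term of $\chi_{1-i}$. Two majorities in $[K]$ intersect, so at some site the ballot is $i$ while the switch vector is $f_{1-i}$. The POVM element at that site contains the factor $|e_i\rangle\langle e_i|$, which annihilates the term. Hence $J_i(I\otimes|\chi_{1-i}\rangle)=0$.

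Since $\chi_0+\chi_1=\varphi^{\otimes K}$, we obtain an exact identity between operators on the samples:
$$\langle\widetilde\Psi|J_i\otimes E_i|\widetilde\Psi\rangle=\langle\varphi^{\otimes K}|J_i|\varphi^{\otimes K}\rangle\otimes\langle\Phi_i|E_i|\Phi_i\rangle .$$
The first factor is at most $I$. Lemma 12 therefore gives
$$\mathbb P_{1-i}(\text{accept }i)\le\|\widetilde\Psi\|^{-2}e^{-N(D_i-6\delta)}+e^{-n(D_0+D_1)} .$$
By (5), this is at most $e^{-nR_{1-i}}$ for large $n$.

**Number of samples.** Let $\eta=\min\{\varepsilon/4,\ \delta/(2C_0)\}$. Suppose first that the samples are $\rho_i$ and all probes are $\varphi$, so that the outcomes are i.i.d. By (8) and the law of large numbers, $\mathcal E_i$ has probability tending to one. For the same reason we can fix $K$ so that $\mathcal J_i$ has probability at least $1-\eta$, for both $i$.

Replacing $\varphi^{\otimes n}$ by $\Psi_n$ changes probabilities by $o(1)$. Hence $\mathbb P_i(T_n>K+N)\le\eta+o(1)$. For large $n$ we conclude that $\mathbb P_i(T_n>n)\le\varepsilon/2$ and
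$$\mathbb E_i[T_n]\le K+(1-\delta)n+(\eta+o(1))C_0n\le n .$$
This proves Theorem 3. ∎

### B. Proofs of Theorem 4 and Corollary 6

*Proof of Theorem 4.* Achievability follows from Theorem 3, since $r_n\ge Cn$ for all large $n$.

For the converse, fix $\gamma>0$ and put $N=\lfloor(1+\gamma)n\rfloor$. Under either constraint,
$$\liminf_n\mathbb P_i(T_n\le N)>0 ,\tag{10}$$
where for the expectation constraint we use Markov's inequality. After the probes are traced out, the event $\{T_n\le N,\text{ accept }i\}$ is described by an operator $0\le E\le I$ on $N$ samples. Its probability under $\rho_i$ stays bounded away from zero, because the errors vanish. Theorem 2(ii) gives $R_{1-i}\le(1+\gamma)D_i$. Let $\gamma\to0$. ∎

*Proof of Corollary 6.* By Theorem 2(i), we can choose $R'_{1-i}\in(D_i^{\mathcal M},D_i)$. Let $C$ be the constant of Theorem 3 for $(R'_0,R'_1,\varepsilon)$, and put $\lambda=\min\{s/C,1/2\}$.

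Allot the first $\lfloor\lambda n\rfloor$ samples to the test of Theorem 3 with that budget. Allot the next $n-\lfloor\lambda n\rfloor$ samples to an adaptive test from Theorem 2(iii) with tolerance $\varepsilon/2$. If both stop within their allotments and agree, accept their answer. Otherwise decide by the majority of $C_1n$ further votes.

The combined test has rank at most $r_n$ and meets the probabilistic constraint with tolerance $\varepsilon$. Its two parts are independent, so the probability that both accept the wrong hypothesis is at most the product of their errors. Hence $\mathcal A^r_{\rm P}(\varepsilon)$ contains $\lambda(R_0',R_1')+(1-\lambda)(D_1^{\mathcal M},D_0^{\mathcal M})$. ∎

### C. Proof of Theorem 5

The main step compares a test of low rank with a random choice of unassisted measurements. It matters that the same random choice serves both hypotheses.

**Lemma 13.** *For each $\gamma>0$ there is $c>0$, depending only on $\gamma,\rho_0,\rho_1$, such that the following holds. Given $N$ and an assisted test of rank at most $r\le cN$, there is a random family $(m_{0,k},m_{1,k})_{k\le N}$ of POVMs on $\mathbb C^d$ that takes finitely many values and has these properties.*

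(i) *If the test is non-adaptive, then $m_{0,k}=m_{1,k}$ for all $k$.*

(ii) *Put $I_i(t)=\sum_{k\le t}D_i(m_{i,k})$. For all $i\in\{0,1\}$, $t\le N$ and $\lambda\in\mathbb R$, and every event $\mathcal E$ determined by the first $t$ outcomes,*
$$\mathbb P_i(\mathcal E)\le e^\lambda\,\mathbb P_{1-i}(\mathcal E)+\Pr\big(I_i(t)>\lambda-3\gamma N\big)+4e^{-cN}.\tag{11}$$

*Proof.* Inequality (11) is preserved when we mix probe states and mix the random families accordingly. We may therefore assume that $\omega_N$ is a unit vector $\Psi$ of tensor rank at most $r$. By refining the POVMs and ignoring the extra information, we may also assume that
$$M_k(x_k|x^{k-1})=|\mu_k(x^k)\rangle\langle\mu_k(x^k)| .$$
The refinement can be chosen to preserve non-adaptivity.

*Step 1: the random family.* Apply Lemma 7 to $\Psi$, and put $\Psi_S=\Pi_S\Psi$. Choose $S$ with probability $\|\Psi_S\|^2$, omitting the sets with $\Psi_S=0$. For $k\notin S$, probe $k$ factors out of $\Psi_S$ as a unit vector $\varphi_{S,k}$. For each history, the operators
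$$\langle\varphi_{S,k}|M_k(\cdot|x^{k-1})|\varphi_{S,k}\rangle\tag{12}$$
form a POVM on $\mathbb C^d$. Let $m_{i,k}$ be one of these finitely many POVMs that maximizes $D_i(\cdot)$. For $k\in S$, let $m_{0,k}=m_{1,k}=\{I\}$. Property (i) is immediate. By symmetry it suffices to prove (11) for $i=0$.

*Step 2: outcome vectors.* For $x=x^N$, put $\mu_x=\bigotimes_k\mu_k(x^k)$, so that $\sum_x|\mu_x\rangle\langle\mu_x|=I$. For a probe vector $\Xi$, define
$$u_x(\Xi)=\big((\rho_0^{1/2})^{\otimes N}\otimes\langle\Xi|\big)\mu_x\in(\mathbb C^d)^{\otimes N}.$$
This is additive in $\Xi$, and
$$\sum_x\|u_x(\Xi)\|^2=\|\Xi\|^2 .\tag{13}$$
Write $u_x=u_x(\Psi)$. Each $u_x$ has tensor rank at most $r$, and $\mathbb P_0(x)=\|u_x\|^2$.

Choose $\kappa\ge2$ with $\kappa^{-1}\rho_0\le\rho_1\le\kappa\rho_0$. Let $A_k=\rho_1^{1/2}\rho_0^{-1/2}$ for $k\le t$ and $A_k=I$ for $k>t$. These operators have singular values in $[\kappa^{-1/2},\kappa^{1/2}]$.

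With $A=\bigotimes_kA_k$, the numbers $\|Au_x\|^2$ form the outcome distribution when the first $t$ samples are $\rho_1$ and the rest are $\rho_0$. This distribution gives $\mathcal E$ the probability $\mathbb P_1(\mathcal E)$. Hence
$$\mathbb P_0(\mathcal E)\le e^\lambda\mathbb P_1(\mathcal E)+\mathbb P_0(\mathcal L),\qquad\mathcal L=\{x:\|u_x\|^2>e^\lambda\|Au_x\|^2\}.\tag{14}$$

*Step 3: uninformative branches.* Call $S$ *poor* if its value of $I_0(t)$ is at most $\lambda-3\gamma N$. Let $c_1$ be the constant of Lemma 10, and put $c_2=\min\{c_1,\gamma^2/(4\log^2\kappa)\}$. We claim that every poor $S$ satisfies
$$\sum_{x\in\mathcal L}|\langle u_x(\Psi_S)|u_x\rangle|\le2e^{-c_2N}.\tag{15}$$

Only strings with $u_x(\Psi_S)\neq0$ contribute. At each $k\notin S$, such a vector has the nonzero tensor factor
$$w_k=(\rho_0^{1/2}\otimes\langle\varphi_{S,k}|)\,\mu_k(x^k).$$
Put $b_k=w_k/\|w_k\|$ and $Z_k=-2\log\|A_kb_k\|$. For $k\in S$, put $Z_k=0$. Then $|Z_k|\le\log\kappa$, and $Z_k=0$ for $k>t$.

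Let $\mathbb P_S(x)=\|u_x(\Psi_S)\|^2/\|\Psi_S\|^2$. This is the outcome distribution for samples $\rho_0$ and probes $\Psi_S/\|\Psi_S\|$. In that experiment, for $k\notin S$, sample $k$ and probe $k$ are uncorrelated with all other systems. Given the history, $x_k$ is therefore distributed as the outcome of (12) on $\rho_0$. If also $k\le t$, then $Z_k$ is the log-likelihood ratio of this outcome, so its conditional mean is at most $D_0(m_{0,k})$. By (1),
$$\mathbb P_S\Big(\sum_kZ_k>\lambda-2\gamma N\Big)\le e^{-\gamma^2N/(2\log^2\kappa)}\le e^{-2c_2N}.$$
By Cauchy–Schwarz and (13), these strings contribute at most $e^{-c_2N}$ to (15).

Every remaining string $x\in\mathcal L$ satisfies
$$\frac{\|Au_x\|}{\|u_x\|}<e^{-\lambda/2}\le e^{-\gamma N}e^{-\frac12\sum_kZ_k}=e^{-\gamma N}\prod_{k\notin S}\|A_kb_k\| .$$
Provided $c\le c_1$, Lemma 10 forces $\|Pu_x\|<e^{-c_1N}\|u_x\|$, where $P=\bigotimes_{k\notin S}|b_k\rangle\langle b_k|\otimes I_S$. Since $u_x(\Psi_S)$ lies in the range of $P$,
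$$|\langle u_x(\Psi_S)|u_x\rangle|\le e^{-c_1N}\|u_x(\Psi_S)\|\,\|u_x\| .$$
By Cauchy–Schwarz and (13), these strings contribute at most $e^{-c_1N}$. This proves (15).

*Step 4: summing over branches.* Choose $c\in(0,c_2/2]$ with $c\log(e/c)\le c_2/2$. There are then at most $(eN/r)^r\le e^{c_2N/2}$ sets $S$. Let $\Psi'$ be the sum of the $\Psi_S$ that are not poor. By orthogonality,
$$q:=\|\Psi'\|^2=\Pr\big(I_0(t)>\lambda-3\gamma N\big).$$
Put $p=\mathbb P_0(\mathcal L)$. Expanding $u_x=u_x(\Psi')+\sum_{S\text{ poor}}u_x(\Psi_S)$ and using (13) and (15), we get
$$p=\sum_{x\in\mathcal L}\langle u_x|u_x\rangle\le\sqrt{qp}+2e^{-c_2N/2}\le\frac{q+p}2+2e^{-cN}.$$
Thus $p\le q+4e^{-cN}$. Together with (14), this proves (11). ∎

Now let $r_n=o(n)$, and let $(R_0,R_1)$ be achievable with rank $r$. Fix $\gamma>0$ and horizons $N=N_n\ge n$. Apply Lemma 13 with $\mathcal E=\{T_n\le t,\text{ accept }i\}$ and $\lambda=n(R_{1-i}-\gamma)$. The term $e^\lambda\mathbb P_{1-i}(\mathcal E)$ tends to zero, and so do the error probabilities. Hence, uniformly in $t\le N$,
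$$\mathbb P_i(T_n\le t)\le\Pr\big(I_i(t)>nR_{1-i}-4\gamma N\big)+o(1).\tag{16}$$

**Adaptive tests.** Take $t=N=\lfloor(1+\gamma)n\rfloor$. By (10), the event on the right of (16) has positive probability for large $n$. Since $I_i(N)\le ND_i^{\mathcal M}$ always, we obtain $R_{1-i}\le(1+\gamma)(D_i^{\mathcal M}+4\gamma)$. Letting $\gamma\to0$ shows that all four regions lie in $\mathcal Q_{\mathcal M}$. Theorem 2(iii) gives equality for the two adaptive regions.

**Non-adaptive tests with $\varepsilon\le1/2$.** Write $m_k=m_{0,k}=m_{1,k}$ and take $t=N=n$. For large $n$, the two events on the right of (16), for $i=0$ and $i=1$, both have probability greater than $1/2$. Some realization of $(m_k)$ therefore satisfies both, that is,
$$\frac1n\sum_{k\le n}D_1(m_k)>R_0-4\gamma,\qquad\frac1n\sum_{k\le n}D_0(m_k)>R_1-4\gamma .$$
The pair of averages belongs to $\mathcal K$. The set $\mathcal K$ is closed, and it is preserved by decreasing a coordinate within $\mathbb R^2_+$. Letting $\gamma\to0$ gives $(R_0,R_1)\in\mathcal K$. The reverse inclusion is Theorem 2(iii).

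**Non-adaptive tests with $\varepsilon>1/2$.** It remains to achieve $\mathcal Q_{\mathcal M}$ with rank one. Let $m_i^*$ attain $D_i^{\mathcal M}$. All probes hold the same uniformly random classical bit $j$. Each detector reads $j$, applies $m^*_j$, and reports $j$ with the outcome.

For small $\gamma>0$, accept $i$ as soon as the log-likelihood ratio in favour of $i$ reaches $n(D_i^{\mathcal M}-\gamma)$. By Wald's change of measure [5], $\mathbb P_{1-i}(\text{accept }i)\le e^{-n(D_i^{\mathcal M}-\gamma)}$. Under $\rho_i$ and given $j=i$, the law of large numbers shows that the test stops by time $n$ with probability tending to one. Hence $\limsup_n\mathbb P_i(T_n>n)\le1/2<\varepsilon$. Let $\gamma\to0$.

**Non-adaptive tests under the expectation constraint.** Clearly $\mathcal R^1_{\rm E}\subseteq\mathcal R^r_{\rm E}$. For the other inclusion, let $(R_0,R_1)$ be achievable non-adaptively with rank $r$. We already know that it lies in $\mathcal Q_{\mathcal M}$. If a coordinate is zero, the pair lies in $\mathcal K\subseteq\mathcal R_{\rm E}^1$, so assume that both are positive.

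Fix an integer $\ell$ with $5/\ell<\min\{R_0,R_1\}$, and take $N=\ell n$ and $\gamma=\ell^{-2}$. Let $\tau_i$ be the first $t\le N$ with $I_i(t)>n(R_{1-i}-4/\ell)$, or $N$ if there is none. By (16),
$$\mathbb E[\tau_i]=\sum_{t=0}^{N-1}\Pr(\tau_i>t)\le\mathbb E_i[T_n]+o(n)\le n+o(n).$$
In particular, $\Pr(\tau_i=N)\le1/\ell+o(1)$.

We build a non-adaptive test of rank one. Every probe holds a classical copy of the random sequence $(m_k)$. Detector $k\le N$ applies $m_k$ and reports the sequence with its outcome. Later detectors measure $\{F_0,F_1\}$. At time $\tau_i$, the test accepts $i$ if the log-likelihood ratio in favour of $i$ is at least $n(R_{1-i}-5/\ell)$. Both thresholds are positive, so the two rules cannot conflict. If the test has not stopped by time $N$, it decides by the majority of $C_1n$ further votes.

Given $(m_k)$, the times $\tau_i$ are deterministic and the outcomes are independent. Markov's inequality for the likelihood ratio gives
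$$\mathbb P_{1-i}(\text{accept }i)\le e^{-n(R_{1-i}-5/\ell)}+e^{-n(D_0+D_1)}.$$
If $\tau_i<N$, the mean of the log-likelihood ratio at time $\tau_i$ under $\rho_i$ exceeds the threshold by at least $n/\ell$. By (1), the test then stops by time $\tau_i$ with probability $1-o(1)$, uniformly in $(m_k)$. Its stopping time $T'_n$ therefore satisfies
$$\mathbb E_i[T'_n]\le\mathbb E[\tau_i]+C_1n\Pr(\tau_i=N)+o(n)\le n\big(1+C_1/\ell+o(1)\big).$$
For a budget $n'$, use this test with $n=\lfloor n'/(1+2C_1/\ell)\rfloor$. This shows that
$$\frac{(R_0-5/\ell,\ R_1-5/\ell)}{1+2C_1/\ell}\in\mathcal R^1_{\rm E}.$$
Letting $\ell\to\infty$ completes the proof of Theorem 5. ∎
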